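# An Order Barrier on Bisection Meshes for Lumped Tikhonov Terms in Elliptic Optimal Control with $L^1$-Control Cost and a Regular Switching Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise linear discretizations of sparse elliptic control problems in which nodal quadrature is applied to the $L^1$-norm and to a fraction $\theta\in[0,1]$ of the squared $L^2$-norm, but not to the state equation. For $\theta=1/2$, Song, Yu, Wang and Zhang proved an $O(h)$ error estimate. We ask how far it can be improved by the choice of the mesh. The domain is a convex polytope of dimension $n=2$ or $3$, the leading coefficients are Lipschitz, the optimal control is nonzero, and the adjoint state is $C^2$ with nonvanishing gradient on the switching set. Among all conforming newest vertex bisection refinements of a compatible initial mesh with at most $N$ elements, the least combined $L^2$-error of control, state and adjoint state is shown to have the exact order $N^{-2/n}+\theta N^{-3/(2n)}$. Thus, for fixed $\theta>0$, no adaptive bisection strategy has a better rate than uniform refinement, whereas $\theta=0$ allows the optimal rate. For fixed $\theta>0$, the optimal rate is also missed by every refinement rule that produces finitely many element shapes up to translation and dilation. On quasi-uniform meshes, the worst control error has the exact order $h^{3/2}+\theta h$.

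## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, let $y_c,y_d\in L^2(\Omega)$, and fix $\alpha,\beta>0$ and $a<0<b$. Our subject is the finite element approximation of

$$
\left\{\begin{aligned}
&\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2+\beta\|u\|_{L^1(\Omega)}\\
&\text{ s.t. }\ Ay=u+y_c\text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\quad a\le u\le b,
\end{aligned}\right.\tag{P}
$$

where $A$ is elliptic and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The sparsity of the solution was analyzed by Stadler [16].

For piecewise linear controls, nodal quadrature makes the control cost separable. Wachsmuth and Wachsmuth [18] applied it to the $L^1$-norm, and Casas, Herzog and Wachsmuth [3] applied it to both norms. In designing their heterogeneous ADMM, Song, Yu, Wang and Zhang [15] applied it to the $L^1$-norm and to one half of the Tikhonov term $\frac\alpha2\|u\|^2$. If $\theta$ denotes the lumped fraction of that term, these choices are $\theta=0$, $1$ and $\frac12$. Each comes with an $O(h)$ estimate; see also [14].

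The conclusion of [15] is that the quadrature leaves the order of the error estimate unchanged. The experimental orders reported there are about $1.3$ to $1.4$, which suggests that more is true. For box-constrained problems without quadrature, the order $3/2$ is known under a condition on the boundary of the active set [11, 2]. That order is limited only by the kinks of the control. One therefore expects local refinement to recover the second order rate $N^{-2/n}$ with $N$ elements. Adaptive methods for (P) are studied in [18, 1].

We show that this expectation fails as soon as a fixed part of the Tikhonov term is lumped. Assume that $\Omega$ is a convex polytope, that $A$ has Lipschitz leading coefficients, that $u\ne0$, and that the adjoint state $p$ is $C^2$ with nonvanishing gradient on the switching set. Let

$$E=\|u-u_h\|+\|y-y_h\|+\|p-p_h\|.$$

For conforming bisection refinements $\mathcal T$ of a compatible initial mesh, Theorem 4.3 gives

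$$\min_{\#\mathcal T\le N}E\ \asymp\ N^{-2/n}+\theta N^{-3/(2n)}\qquad\text{uniformly in }\theta\in[0,1].$$

In the plane, the best rate is thus $N^{-3/4}$ for the scheme of [15] and $N^{-1}$ for $\theta=0$. The lower bound holds for each problem satisfying the assumptions, even if the mesh is chosen with knowledge of the solution. For fixed $\theta>0$, it holds for the control error alone if the largest element diameter is $o(N^{-3/(4n)})$.

Two further results hold under the same assumptions. For any family of meshes with finitely many element shapes up to translation and dilation, $E\ge c\theta N^{-5/6}$ if $n=2$ and $E\ge c\theta N^{-13/24}$ if $n=3$. Moreover, the power of $h$ in [15] is attained on suitable quasi-uniform meshes, on which $\theta=0$ gives the order $3/2$.

The local source of the error is familiar. Patch averages reproduce affine functions only at vertices that are the centroids of their patches; see Führer [6, Section 3]. Chatzipantelidis, Lazarov and Thomée [4] showed that asymmetric meshes reduce the order of the lumped mass method for parabolic problems with rough data. Gallistl [7] found a loss of order at hanging nodes for the Adini element. What appears to be new is a lower bound over *all* locally refined meshes. It rests on a property of bisection: wherever the refinement of a grid line stops, there is a vertex that is not the centroid of its patch. Refining near a kink therefore only moves the error to the border of the refined zone.

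Section 2 states the assumptions. Section 3 bounds the error from both sides by geometric quantities, and Section 4 derives the barriers. Section 5 gives two examples, and Section 6 discusses the scope of the results.

## 2 The optimality system and the switching set

**Assumption 2.1.** $\Omega$ is a bounded convex polytope, and $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_0y$. The matrix $(a_{ij})$ is symmetric, Lipschitz and uniformly positive definite, and $0\le c_0\in L^\infty(\Omega)$.

The solution operator $S$ is then self-adjoint on $L^2(\Omega)$ and maps boundedly into $H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$ [8]. Put $j(t)=\beta|t|$ for $t\in[a,b]$ and $j(t)=\infty$ otherwise. The solution of (P) is characterized by

$$y=S(u+y_c),\qquad p=S(y_d-y),\qquad \mu:=p-\alpha u\in\partial j(u)\ \text{ pointwise}\tag{1}$$

(see [16]). Hence $u$ is the projection of $\alpha^{-1}\operatorname{sgn}(p)(|p|-\beta)_+$ onto $[a,b]$. Its kinks lie on the *switching set*

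$$\Gamma=\big\{x\in\Omega:\ p(x)\in\{\alpha a-\beta,\,-\beta,\,\beta,\,\alpha b+\beta\}\big\}.$$

**Assumption 2.2.** $u\ne0$, $p\in C^2(\Omega)$, and $\nabla p\ne0$ on $\Gamma$.

Both assumptions are in force throughout. The set $\{|p|\ge\beta\}$ is compact in $\Omega$, and $\Gamma$ is a compact $C^2$ hypersurface. In particular,

$$|\{x\in\Omega:\operatorname{dist}(x,\Gamma)\le t\}|\le Ct.\tag{2}$$

Replacing $(y_c,y_d,a,b)$ by $(-y_c,-y_d,-b,-a)$ if necessary, we assume $\max p>\beta$.

**Lemma 2.3.** *For every finite set $\mathcal X\subset\mathbb R^n\setminus\{0\}$, the set*

$$G=\{x:\ p(x)=\beta,\ \ \nabla^2p(x)\ne0,\ \ X\cdot\nabla p(x)\ne0\text{ for all }X\in\mathcal X\}$$

*is nonempty and relatively open in $\Gamma$.*

*Proof.* Define $G'$ like $G$, but without the condition on $\nabla^2p$. Both sets are relatively open. For every unit vector $\nu$, the function $x\mapsto\nu\cdot x$ has a maximum on $\{p=\beta\}$, and there $\nabla p$ is parallel to $\nu$. Thus $\nabla p$ takes uncountably many values on $G'$. If $G$ were empty, $\nabla p$ would be constant on each of the countably many components of $G'$, a contradiction. ∎

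## 3 Finite element approximation

Let $\mathcal T$ belong to a shape-regular family of conforming triangulations of $\Omega$ by closed simplices. Quasi-uniformity is not assumed. Write $h_T=\operatorname{diam}T$ and $h=\max_Th_T$, and let $\omega_T$ be the union of the elements that touch $T$. For an interior vertex $z$, let $\phi_z$ be its hat function, and set

$$\omega_z=\operatorname{supp}\phi_z,\qquad h_z=\operatorname{diam}\omega_z,\qquad w_z=\int_\Omega\phi_z\,dx.$$

Positive constants $c,C$ may depend on the data of (P), including $\alpha$, and on the mesh family. They never depend on $\mathcal T$, $N$ or $\theta$.

By shape regularity, touching elements have comparable diameters and patches have bounded overlap. There is also $\delta_0\in(0,1)$ such that $B(z,\delta_0h_z)\subset\omega_z$, and $\Omega\cap B(x,\delta_0h_T)\subset\omega_T$ for $x\in T$.

Let $U_h$ be the span of the $\phi_z$, and let $S_h$ be the Galerkin solution operator on $U_h$. It is self-adjoint, and $\|S-S_h\|_{L^2\to L^2}\le Ch^2$. With

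$$(v,v')_\theta=(1-\theta)(v,v')+\theta\sum_zw_zv(z)v'(z),$$

the discrete problem is

$$\min_{v\in U_h}\ \tfrac12\|S_h(v+y_c)-y_d\|^2+\tfrac\alpha2(v,v)_\theta+\sum_zw_z\,j(v(z)).\tag{P$_h^\theta$}$$

For $\theta=\frac12$, this is the problem of [15] after elimination of the splitting variable. The element mass matrix gives $\|v\|^2\le(v,v)_\theta\le(v,v)_1\le(n+2)\|v\|^2$ on $U_h$.

Let $u_h$ be the unique solution, $y_h=S_h(u_h+y_c)$ and $p_h=S_h(y_d-y_h)$. Then

$$(p_h,\phi_z)-\alpha(u_h,\phi_z)_\theta\in w_z\,\partial j(u_h(z))\quad\text{for all interior vertices }z.\tag{3}$$

The estimate for $S-S_h$ gives

$$E\le C\big(\|u-u_h\|+h^2\big).\tag{4}$$

The effect of lumping is measured by the first moment

$$F_z:=\int_\Omega(x-z)\phi_z\,dx=\frac1{(n+1)(n+2)}\sum_{T\ni z}|T|\sum_{z'\text{ vertex of }T}(z'-z)=\frac1{n+2}\int_{\omega_z}(x-z)\,dx.\tag{5}$$

Indeed, every affine function $l$ satisfies

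$$(l,\phi_z)-(l,\phi_z)_\theta=\theta\,F_z\cdot\nabla l.\tag{6}$$

We call $z$ *defective* if $F_z\neq0$, that is, if $z$ is not the centroid of $\omega_z$.

### 3.1 An upper error estimate

**Proposition 3.1.** *Let $\mathcal K$ be the set of interior vertices whose patches meet $\Gamma$. Then*

$$E^2\le C\Big(h^4+\sum_{z\in\mathcal K}h_z^{n+2}+\theta^2\sum_{z\text{ defective}}h_z^{n+2}\Big).\tag{7}$$

*In particular, $E\le C(h^{3/2}+\theta h)$.*

*Proof.* Since $E$ is bounded, we may take $h$ so small that all patches meeting $\{|p|\ge\beta\}$ lie in a fixed compact subset of $\Omega$. On the other patches $u=0$. In the spirit of [11, 2], we compare $u_h$ with the nodal interpolant $v\in U_h$ of $u$. As $u$ is Lipschitz and has bounded second derivatives off $\Gamma$,

$$\|u-v\|^2\le C\Big(h^4+\sum_{z\in\mathcal K}h_z^{n+2}\Big).\tag{8}$$

We choose $\mu_z\in\partial j(v(z))$ and estimate the residual

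$$R_z=(p,\phi_z)-\alpha(v,\phi_z)_\theta-w_z\mu_z.$$

For $z\in\mathcal K$, take $\mu_z=\mu(z)$. Then $|R_z|\le Cw_zh_z$. For $z\notin\mathcal K$, the set $\partial j(u(x))$ is the same closed interval for all $x\in\omega_z$, so we may take $\mu_z=(\mu,\phi_z)/w_z$. Taylor expansion at $z$ and (6) then give

$$R_z=\alpha(u,\phi_z)-\alpha(v,\phi_z)_\theta=\alpha\theta\,F_z\cdot\nabla u(z)+O(w_zh_z^2).$$

Since $|F_z|\le w_zh_z$, the sum $\sum_zR_z^2/w_z$ is bounded by the right side of (7).

Let $\chi=u_h-v$. By (3) and the monotonicity of $\partial j$,

$$\alpha(\chi,\chi)_\theta\le(p_h-p,\chi)+\sum_zR_z\chi(z).$$

The function $\tilde p=S_h(y_d-S_h(v+y_c))$ satisfies $(p_h-\tilde p,\chi)=-\|S_h\chi\|^2\le0$ and $\|\tilde p-p\|\le C(h^2+\|u-v\|)$. Therefore

$$\|\chi\|\le C\Big(h^2+\|u-v\|+\big(\textstyle\sum_zR_z^2/w_z\big)^{1/2}\Big).$$

Together with (8) and (4), this proves (7). The last assertion follows from (2). ∎

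### 3.2 A lower error estimate

**Definition 3.2.** A family of conforming triangulations has *finitely many shapes* if every element is obtained from one of finitely many model simplices by a translation and a positive dilation.

Such a family is shape-regular. The patch of an interior vertex consists of boundedly many elements, connected through common facets. For two elements with a common facet, the ratio of the dilation factors belongs to a finite set. Hence there are only finitely many normalized patches $(\omega_z-z)/h_z$, and only finitely many vectors $F_z/h_z^{n+1}$.

Let $\mathcal X$ consist of the nonzero vectors among these and of the edge vectors of the model simplices. Fix a point $x_0$ of the corresponding set $G$ in Lemma 2.3. For $\rho>0$, put

$$\xi=\nabla p(x_0),\qquad B=\bar B(x_0,\rho),\qquad D=B\cap\{p\ge\beta\}.$$

Let $\mathcal B$ be the set of elements of $\mathcal T$ that meet $\Gamma\cap B$ or have a defective vertex in $D$.

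**Proposition 3.3.** *Suppose that the family has finitely many shapes and that $\rho$ is fixed and sufficiently small. Then*

$$E^2\ge c\Big(\sum_{T\cap D\ne\emptyset}h_T^{n+4}+\sum_{T\cap\Gamma\cap B\ne\emptyset}h_T^{n+2}+\theta^2\sum_{T\in\mathcal B}h_T^{n+2}\Big).\tag{9}$$

*Proof.* Write $kB=\bar B(x_0,k\rho)$. For small $\rho$, we have $3B\subset\Omega$, and on $3B$ we have $\alpha u=(p-\beta)_+$ and $0<p\le\beta+\alpha b/2$. The number

$$\varepsilon=\sup_{3B}\big(|\nabla p-\xi|+|\nabla^2p-\nabla^2p(x_0)|\big)$$

tends to zero with $\rho$. The smallness conditions imposed on $\varepsilon$ below depend only on the data, the family and $x_0$. Once $\rho$ is fixed, set $\delta=\min\{\delta_0,\rho/\operatorname{diam}\Omega\}$.

*Step 1: elements at the kink.* We claim that

$$\|u-u_h\|_{L^2(\omega_T)}\ge ch_T^{n/2+1}\qquad\text{if }T\cap\Gamma\cap2B\ne\emptyset.\tag{10}$$

Take $x$ in this intersection and let $r=\delta h_T$. Then $B(x,r)\subset\omega_T\cap3B$. The facets in $\omega_T$ lie in boundedly many hyperplanes. Each of these is parallel to a vector of $\mathcal X$, so its angle with $\xi^\perp$ is bounded below. Its $\kappa r$-neighborhood thus covers at most a fraction $C\kappa$ of the disc $(x+\xi^\perp)\cap B(x,r/2)$.

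For a fixed small $\kappa\in(0,\frac12)$, independent of $\rho$, the disc therefore contains a point $x'$ such that $B'=B(x',\kappa r)$ lies in one element. On $B'$, the function $u_h$ is affine, and

$$\big|\alpha u(s)-(\xi\cdot(s-x'))_+\big|\le\varepsilon r.$$

The distance in $L^2(B')$ from $(\xi\cdot(s-x'))_+$ to the affine functions is $c|\xi|(\kappa r)^{n/2+1}$. This gives (10) for small $\varepsilon$.

*Step 2: elements meeting $D$.* We claim that

$$\|u-u_h\|_{L^2(\omega_T)}\ge ch_T^{n/2+2}\qquad\text{if }T\cap D\ne\emptyset.\tag{11}$$

Take $x\in T\cap D$ and let $T'=x+\delta(T-x)\subset T\cap2B$. If $T'$ meets $\Gamma$, use (10). Otherwise $\alpha u=p-\beta$ on $T'$. This function differs by at most $\varepsilon h_{T'}^2$ from a quadratic polynomial with Hessian $\nabla^2p(x_0)\ne0$. By scaling, that polynomial has distance at least $ch_{T'}^{n/2+2}$ from the affine functions in $L^2(T')$. This gives (11) for small $\varepsilon$.

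*Step 3: defective vertices.* Let $z\in D$ be defective, let $\tilde\omega_z=\bigcup_{T\ni z}\omega_T$, and put

$$E_z=\|u-u_h\|_{L^2(\tilde\omega_z)}+\|p-p_h\|_{L^2(\tilde\omega_z)}.$$

We claim that

$$E_z\ge c\,\theta\,h_z^{n/2+1}.\tag{12}$$

If $h_z>\rho$, this follows from (11). If $h_z\le\rho$ and $\omega_z$ meets $\Gamma$, it follows from (10).

In the remaining case, $\omega_z\subset2B$ and $\alpha u=p-\beta>0$ on $\omega_z$. Since $\omega_z$ contains $B(z,\delta_0h_z)$ and $\nabla p$ is close to $\xi$, we have $ch_z\le u(z)\le b/2$. Let $l$ be the affine Taylor polynomial of $u$ at $z$. An inverse estimate and (11) give

$$\|u-l\|_{L^\infty(\omega_z)}+\|u_h-l\|_{L^\infty(\omega_z)}\le C\big(h_z^2+h_z^{-n/2}E_z\big)\le Ch_z^{-n/2}E_z.\tag{13}$$

If $u_h(z)\notin(0,b)$, then $|u_h(z)-l(z)|\ge ch_z$, and (13) implies (12).

If $u_h(z)\in(0,b)$, then (3) reads

$$(p_h,\phi_z)-\alpha(u_h,\phi_z)_\theta=\beta w_z=(p-\alpha u,\phi_z).$$

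By (6), this is equivalent to

$$\theta\,F_z\cdot\nabla p(z)=(p-p_h,\phi_z)-\alpha(u-l,\phi_z)+\alpha(u_h-l,\phi_z)_\theta.$$

Because $F_z/h_z^{n+1}\in\mathcal X$, the left side has modulus at least $c\theta h_z^{n+1}$ for small $\varepsilon$. By (13), the right side has modulus at most $Ch_z^{n/2}E_z$. This proves (12).

Squaring and summing (10), (11) and (12) gives (9), by bounded overlap. ∎

## 4 Order barriers on locally refined meshes

We use newest vertex bisection in Maubach's form [9]. A tagged simplex $[v_0,\dots,v_n]_k$, $1\le k\le n$, has the refinement edge $[v_0,v_k]$. If $m$ is the midpoint of this edge, the children are

$$[v_0,\dots,v_{k-1},m,v_{k+1},\dots,v_n]_{k'}\qquad\text{and}\qquad[v_1,\dots,v_k,m,v_{k+1},\dots,v_n]_{k'},$$

where $k'=k-1$ for $k>1$ and $k'=n$ for $k=1$.

Fix a conforming initial mesh $\mathcal T_0$ whose elements have tag $n$. A *bisection mesh* is any conforming mesh obtained from $\mathcal T_0$ by finitely many bisections. Let $\mathcal T_g$ consist of all descendants of generation $g$. We call $\mathcal T_0$ *compatible* if every $\mathcal T_g$ is conforming.

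Compatibility holds if the vertices can be colored with $n+1$ colors that are distinct in each element, and each element is ordered by color [17], [5, Section 3.1]. The barycentric subdivision of any triangulation has such a coloring. We need compatibility only to construct particular meshes.

### 4.1 Defective vertices of bisection meshes

Fix $T_0\in\mathcal T_0$ and use affine coordinates in which

$$T_0=[0,\ e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_n]_n.$$

This changes diameters by bounded factors and preserves defectiveness.

The reflections in the facets of $T_0$ generate the group of signed coordinate permutations and translations by $2\mathbb Z^n$. The images of $T_0$ form a triangulation $\mathcal U_0$ of $\mathbb R^n$, which is point symmetric about each vertex. The same reflections extend the restriction to $T_0$ of any bisection mesh $\mathcal T$ to a conforming refinement $\widehat{\mathcal T}$ of $\mathcal U_0$. Patches of vertices in the interior of $T_0$ are unchanged. Let $V$ be the vertex set of $\widehat{\mathcal T}$.

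We recall the structure of the uniform refinements $\mathcal U_g$ of $\mathcal U_0$; compare [9, 19]. For $t=2^{-\ell}$, $\ell\ge0$, a *$t$-face* is a face of positive dimension of the cubical grid with vertices $t\mathbb Z^n$. A $t$-face $f$ has a distinguished diagonal $d_f$. The coordinates that vary on $f$ are all even multiples of $t$ at one end of $d_f$, and all odd multiples at the other end.

For $g=n\ell+n-k$ with $1\le k\le n$, each element $[v_0,\dots,v_n]_k$ of $\mathcal U_g$ has the following form:

- $v_0,\dots,v_k$ is an edge path in a $k$-dimensional $t$-face $f$ that joins the ends of $d_f$;
- $v_{k+1},\dots,v_n$ are the centers of a chain of $t$-faces $f\subsetneq f_{k+1}\subsetneq\dots\subsetneq f_n$.

This follows by induction on $g$. For $k>1$, the two shortened paths join the ends of the distinguished diagonals of two facets of $f$. For $k=1$, each child is an edge path across a cube of side $t/2$ that starts in $t\mathbb Z^n$. Distinct simplices of the stated form have disjoint interiors, so all of them occur.

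In particular, $\mathcal U_{n\ell}=2^{-\ell}\mathcal U_0$, and the bisection meshes have finitely many shapes. All elements of $\mathcal U_g$ that contain $d_f$ have it as their refinement edge. Their union is point symmetric about the center of $f$, and its volume depends only on $t$ and $k$.

Conformity gives the following closure property.

> **(C)** If the center of a $t$-face $f$ belongs to $V$, then every element of $\mathcal U_g$ containing $d_f$ has been bisected in $\widehat{\mathcal T}$. Consequently, $V$ contains the vertices of $f$ and the centers of all $t$-faces containing $f$.

Indeed, an unbisected element around $d_f$ would lie in an element of $\widehat{\mathcal T}$ of generation at most $g$. The center of $f$ would be a hanging node of that element.

**Lemma 4.1.** *Let $H=2^{-\ell}$, $z\in H\mathbb Z^n$ and $e\in\{\pm e_1,\dots,\pm e_n\}$, and suppose that $z+\frac H2e\notin V$. Then $[z,z+He]$ lies in one element of $\widehat{\mathcal T}$. If in addition $z-\frac H2e\in V$, then $z$ is a defective vertex of $\widehat{\mathcal T}$.*

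*Proof.* The segment is the refinement edge of an element of $\mathcal U_{n\ell+n-1}$ that has not been bisected. This proves the first assertion.

Now let $z-\frac H2e\in V$. Then $z\in V$ by (C). We first derive a formula for $F_z$.

By (C), we can build $\widehat{\mathcal T}$ from $\mathcal U_0$ generation by generation, bisecting in each step all elements of $\mathcal U_g$ around one diagonal $d_f$. Let $m$ be the center of $f$, and let $\psi_m$ be its hat function immediately after this step. By (5) and point symmetry, $\int(x-m)\psi_m\,dx=0$. The weight $\gamma_m=\int\psi_m\,dx>0$ depends only on the side length and the dimension of $f$.

The step subtracts $\psi_m/2$ from the hat functions of the two ends of $d_f$, and it leaves all other old hat functions unchanged. Every vertex has moment zero when it first appears. Therefore

$$F_z=-\frac12\sum_m\gamma_m\,(m-z),\tag{14}$$

where the finite sum runs over the centers $m\in V$ of the faces $f$ for which $z$ is an end of $d_f$.

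These centers have the form $m=z+\frac t2s$, with $z\in t\mathbb Z^n$ and $s\in\{0,\pm1\}^n\setminus\{0\}$. The point $z$ is an end of $d_f$ exactly when the integers $z_i/t$ with $s_i\ne0$ have the same parity. Neither this condition nor $\gamma_m$ changes when $s$ is replaced by $-s$.

Let $e'=\pm e$, let $t\le t'\le1$ be powers of two, and let $z\in t'\mathbb Z^n$. Then

$$z+\tfrac t2s\in V\ \text{ and }\ s\cdot e'=1\quad\Longrightarrow\quad z+t'e'\in V.\tag{15}$$

To see this, note that $z+te'$ is a vertex of the face with center $z+\frac t2s$, so it belongs to $V$ by (C). If $t<t'$, it is the center of the edge $[z,z+2te']$, and the argument can be repeated.

Consider a term $m=z+\frac t2s$ of (14) with $s\cdot e=1$. If $t<H$, then (15) gives $z+\frac H2e\in V$, contrary to the hypothesis. Thus $t\ge H$. From $z-\frac H2e\in V$ we obtain $z-\frac t2e\in V$, using (15) if $t>H$. This point is the center of the edge $[z-te,z]$, which is contained in the $t$-face with center $z-\frac t2s$. By (C), the mirror image $z-\frac t2s$ also occurs in (14).

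Hence every term with $(m-z)\cdot e>0$ is cancelled by its mirror image. The term $m=z-\frac H2e$ is not cancelled. It follows that $F_z\cdot e>0$. ∎

### 4.2 The exact rate on bisection meshes

We apply Section 3.2 to the family of all bisection meshes. The facets of $\mathcal T_0$ are transversal to $\Gamma$ at the points of $G$, so they do not cover $G$. We may thus choose $x_0$ and $\rho$ so that $B$ lies in the interior of some $T_0\in\mathcal T_0$.

**Lemma 4.2.** *Every bisection mesh with at most $N$ elements satisfies $\sum_{T\in\mathcal B}h_T^{n+2}\ge cN^{-3/n}$.*

*Proof.* Use the coordinates of Section 4.1. Since $e_1$ is an edge vector of $T_0$, we can choose $e=\pm e_1$ with $\partial_ep(x_0)>0$. By the implicit function theorem, there are a ball $O\subset\mathbb R^{n-1}$ and $\lambda>0$ such that each line $\mathbb R\times\{x'\}$, $x'\in O$, contains a point $x_\Gamma\in\Gamma$ with

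$$[x_\Gamma-\lambda e,\,x_\Gamma+\lambda e]\subset B,\qquad[x_\Gamma,\,x_\Gamma+\lambda e]\subset D.$$

Choose $H=2^{-\ell}$ with $KN\le H^{-n}<2^nKN$, where $K$ is a large constant. There are at least $c_1H^{1-n}$ such lines with $x'\in H\mathbb Z^{n-1}$, where $c_1$ is independent of $K$. On each, the segment $[x_\Gamma,x_\Gamma+\lambda e]$ contains at least $\lambda/(2H)$ midpoints of edges of the grid $H\mathbb Z^n$.

Call a line *full* if all these midpoints are vertices of $\mathcal T$. As $\mathcal T$ has at most $(n+1)N$ vertices, the number of full lines is at most

$$\frac{2(n+1)NH}{\lambda}\le\frac{2(n+1)}{\lambda K}H^{1-n}.$$

Fix $K$ so large that at least $\frac12c_1H^{1-n}$ lines are not full.

On a line that is not full, follow the grid edges in the direction $e$, beginning with one that contains $x_\Gamma$. Let $[z,z+He]$ be the first whose midpoint is not a vertex. By Lemma 4.1, it lies in an element $T\in\mathcal T$, and so $h_T\ge cH$. If it is the initial edge, then $x_\Gamma\in T$. Otherwise $z\in D$, and Lemma 4.1 shows that $z$ is a defective vertex of $T$. In both cases $T\in\mathcal B$.

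An element with $h_T\ge cH$ meets at most $C(h_T/H)^{n-1}$ of the lines. The distinct elements found above therefore satisfy $\sum h_T^{n-1}\ge c$. Hence $\sum h_T^{n+2}\ge cH^3\ge cN^{-3/n}$. ∎

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and let $N\ge\#\mathcal T_0$. For all $\theta\in[0,1]$, every bisection mesh with at most $N$ elements satisfies*

$$E\ge c\big(N^{-2/n}+\theta N^{-3/(2n)}\big).$$

*If $\mathcal T_0$ is compatible, there is such a mesh on which, for all $\theta\in[0,1]$,*

$$E\le C\big(N^{-2/n}+\theta N^{-3/(2n)}\big).$$

*Proof.* By Hölder's inequality and (9),

$$0<|D|\le\sum_{T\cap D\ne\emptyset}h_T^n\le N^{\frac4{n+4}}\Big(\sum_{T\cap D\ne\emptyset}h_T^{n+4}\Big)^{\frac n{n+4}}\le CN^{\frac4{n+4}}E^{\frac{2n}{n+4}}.$$

Thus $E\ge cN^{-2/n}$. Lemma 4.2 and (9) give $E\ge c\theta N^{-3/(2n)}$.

For the upper bound, put $t_g=2^{-g/n}$ and choose $C_0$ with $h_T\le C_0t_g$ for $T\in\mathcal T_g$. Let

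$$H=2^{-\ell},\qquad g_0=n\ell,\qquad g_1=\lceil4g_0/3\rceil,\qquad\Lambda=C_0/(1-2^{-1/n}).$$

Start from $\mathcal T_{g_0}$. For $g=g_0,\dots,g_1-1$, bisect each $T\in\mathcal T_g$ whose refinement edge has its midpoint within distance $\Lambda t_g$ of $\Gamma$.

If $T$ is selected and $g>g_0$, then its parent was selected, because $\Lambda t_g+C_0t_{g-1}=\Lambda t_{g-1}$. Thus every selected element is present when its turn comes. By compatibility, a refinement edge in $\mathcal T_g$ is the refinement edge of every element of $\mathcal T_g$ containing it. Each stage therefore preserves conformity.

By (2), and since $n\le3$, the number of elements in the final mesh is at most

$$CH^{-n}+C\sum_{g<g_1}t_g^{1-n}\le C\big(H^{-n}+H^{-4(n-1)/3}\big)\le CH^{-n}.$$

As $\Lambda\ge C_0$, all elements meeting $\Gamma$ have generation $g_1$ and diameter at most $C_0H^{4/3}$. By (2), the first sum in (7) is at most $CH^4$.

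In $\mathcal T_{g_0}$, the patch of every vertex interior to an initial element is point symmetric. Defective vertices of the final mesh thus lie on facets of $\mathcal T_0$ or within distance $CH$ of $\Gamma$. Their patches have total volume at most $CH$, so the second sum in (7) is at most $CH^3$. Hence $E\le C(H^2+\theta H^{3/2})$.

Finally, take the largest $\ell$ for which the bound $CH^{-n}$ on the number of elements does not exceed $N$. If there is none, then $N$ is bounded and $\mathcal T_0$ suffices. ∎

**Corollary 4.4.** *Let Assumptions 2.1 and 2.2 hold, and fix $\theta\in(0,1]$.*

1. *If $\mathcal T_0$ is compatible, the uniform refinements $\mathcal T_{n\ell}$ satisfy $E\le CN^{-3/(2n)}$ with $N=\#\mathcal T_{n\ell}$. They therefore have the best rate among all bisection meshes.*
2. *Along any sequence of bisection meshes with $N=\#\mathcal T\to\infty$ and $h=o(N^{-3/(4n)})$, one eventually has $\|u-u_h\|\ge c\theta N^{-3/(2n)}$.*

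*Proof.* On $\mathcal T_{n\ell}$, both sums in (7) are $O(h^3)$. The second assertion follows from Theorem 4.3 and (4). ∎

### 4.3 Other refinement rules

A weaker barrier holds without any bisection structure. It covers, for example, planar red–green refinement.

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold. In a family with finitely many shapes, every mesh with at most $N$ elements satisfies*

$$E\ge c\,\theta\,N^{-s_n},\qquad s_n=\frac{3n+4}{2n(n+1)}<\frac2n,$$

*for all $\theta\in[0,1]$. Here $s_2=5/6$ and $s_3=13/24$.*

*Proof.* We test the moments $F_z$ with a radial vector field, modelled on the barrier in Hopf's boundary lemma.

Let $x_*=x_0-\frac r2\,\xi/|\xi|$. Fix $r\in(0,\rho/3]$ so small that $p<\beta$ on $\bar B(x_*,r/4)$. For $q\ge3$, put

$$\eta(x)=(r^2-|x-x_*|^2)_+,\qquad\Psi(x)=-\eta(x)^q\,(x-x_*).$$

Then $\Psi$ is $C^2$ and is supported in $\bar B(x_0,\rho/2)$.

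Let $Q_T=\sum_d dd^\top$, where $d$ runs over the edge vectors of $T$. The eigenvalues of $Q_T$ lie between $ch_T^2$ and $Ch_T^2$. We have

$$\nabla\Psi=2q\,\eta^{q-1}(x-x_*)(x-x_*)^\top-\eta^qI,$$

and $|x-x_*|\ge r/4$ wherever $p(x)\ge\beta$. We may therefore fix $q$ so large that

$$\operatorname{tr}\big(Q_T\nabla\Psi(x)\big)\ge h_T^2\,\eta(x)^{q-1}\qquad\text{if }p(x)\ge\beta.\tag{16}$$

For each vertex $z$, set $\Psi_z=\Psi(z)$ if $p(z)\ge\beta$, and $\Psi_z=0$ otherwise. Then $\Psi_z=0$ unless $z\in D$. Grouping the terms of (5) by edges gives

$$-(n+1)(n+2)\sum_zF_z\cdot\Psi_z=\sum_TI_T,\qquad I_T=|T|\sum_{[z,z']\text{ edge of }T}(z'-z)\cdot(\Psi_{z'}-\Psi_z).\tag{17}$$

The left side is at most $C\sum_{T\in\mathcal B}h_T^{n+1}$.

Put $\sigma_T=\int_{T\cap D}\eta^{q-1}dx$. Both $I_T$ and $\sigma_T$ vanish unless $T$ meets $D\cap\bar B(x_0,\rho/2)$, so consider such an element.

If $T$ does not meet $\Gamma$, then $p>\beta$ on $T$. Taylor expansion and (16) give

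$$I_T\ge\int_T\operatorname{tr}(Q_T\nabla\Psi)\,dx-Ch_T^{n+3}\ge h_T^2\sigma_T-Ch_T^{n+3}.$$

If $T$ meets $\Gamma$, we use the crude bound $I_T\ge h_T^2\sigma_T-Ch_T^{n+1}$. In this case, either $T\in\mathcal B$, or $h_T\ge\rho/2$ and hence $h_T^{n+1}\le Ch_T^{n+3}$.

Inserting these bounds in (17), we obtain

$$\sum_Th_T^2\sigma_T\le C\sum_{T\in\mathcal B}h_T^{n+1}+C\sum_{T\cap D\ne\emptyset}h_T^{n+3}.\tag{18}$$

Now $\sigma_T\le Ch_T^n$, and $\sum_T\sigma_T=\int_D\eta^{q-1}dx$ is a positive constant. By Jensen's inequality, the left side of (18) is at least $c\sum_T\sigma_T^{1+2/n}\ge cN^{-2/n}$. By Hölder's inequality and (9),

$$\sum_{T\cap D\ne\emptyset}h_T^{n+3}\le\Big(\sum_{T\cap D\ne\emptyset}h_T^{n+4}\Big)^{3/4}\Big(\sum_Th_T^n\Big)^{1/4}\le CE^{3/2}.$$

Thus $E\ge cN^{-4/(3n)}$ or $\sum_{T\in\mathcal B}h_T^{n+1}\ge cN^{-2/n}$. The first alternative suffices, since $4/(3n)\le s_n$. In the second, Hölder's inequality gives

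$$\sum_{T\in\mathcal B}h_T^{n+2}\ge N^{-\frac1{n+1}}\Big(\sum_{T\in\mathcal B}h_T^{n+1}\Big)^{\frac{n+2}{n+1}}\ge cN^{-2s_n},$$

and (9) completes the proof. ∎

## 5 Examples

**Example 5.1 (the first order estimate is attained).** Take any problem satisfying Assumptions 2.1 and 2.2, and a compatible $\mathcal T_0$. Use the coordinates of the element $T_0$ chosen in Section 4.2, and let $H=2^{-\ell}$.

In $\mathcal T_{n\ell+n-1}$, bisect all elements around those grid edges $[z,z+He_1]$ that lie in the interior of $T_0$ and have $z_1/H$ even. The resulting meshes are conforming and contain only two consecutive generations. They are therefore quasi-uniform with $h\asymp H$, as required in [15].

For small $H$ and every $z\in H\mathbb Z^n\cap D$, exactly one of the points $z\pm\frac H2e_1$ is a vertex. By Lemma 4.1, all these $z$ are defective, so $\sum_{T\in\mathcal B}h_T^{n+2}\ge ch^2$. In addition, at least $ch^{1-n}$ elements meet $\Gamma\cap B$. Propositions 3.1 and 3.3, together with (4), give

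$$c\,(h^{3/2}+\theta h)\le\|u-u_h\|\le C\,(h^{3/2}+\theta h)$$

for all small $h$, uniformly in $\theta\in[0,1]$. The upper bound holds on every shape-regular family, so this is the exact worst-case order on quasi-uniform meshes.

**Example 5.2 (the first test problem of [15]).** Here $\Omega=(0,1)^2$, $A=-\Delta$, $\alpha=\beta=b=-a=\frac12$, and

$$p(x)=e^{x_1/2}\sin(2\pi x_1)\sin(4\pi x_2).$$

The switching values are $\pm\frac12$ and $\pm\frac34$. Every critical value of $p$ is zero or has modulus greater than one, so Assumption 2.2 holds.

Uniform square grids cut by parallel diagonals have no defective vertices. Propositions 3.1 and 3.3 and (4) therefore give $\|u-u_h\|\asymp h^{3/2}$ on them, for every $\theta$. This is consistent with the experimental orders above one in [15]. For $\theta=\frac12$, the order drops to exactly one on the meshes of Example 5.1, and no sequence of bisection meshes achieves $E=o(N^{-3/4})$. For $\theta=0$, the graded meshes of Theorem 4.3 give $E=O(N^{-1})$.

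## 6 Concluding remarks

Under Assumptions 2.1 and 2.2, the two quadratures used in [15] have different effects. Lumping the $L^1$-norm alone still allows the optimal rate $N^{-2/n}$. Lumping a fixed positive fraction of the Tikhonov term costs half an order in $N^{-1/n}$, both on the worst quasi-uniform meshes and on the best bisection meshes. The loss can be avoided without giving up a closed form thresholding step, since the heterogeneous ADMM has one for $\theta=0$ as well [13, Algorithm 5].

The lower bounds concern the solution of (P$_h^\theta$) itself. They do not cover postprocessed controls [10], schemes that also lump the control in the state equation [12], or mesh families with infinitely many shapes, such as meshes fitted to $\Gamma$. We have not determined the dependence on $\alpha$, whether the exponent in Theorem 4.5 is sharp, or whether the condition on $h$ in Corollary 4.4 can be removed.

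## References

1. A. Allendes, F. Fuica, E. Otárola: Adaptive finite element methods for sparse PDE-constrained optimization. arXiv:1712.00448.
2. R. Becker, B. Vexler: Optimal control of the convection-diffusion equation using stabilized finite element methods. Numer. Math. 106 (2007).
3. E. Casas, R. Herzog, G. Wachsmuth: Approximation of sparse controls in semilinear equations by piecewise linear functions. Numer. Math. 122 (2012).
4. P. Chatzipantelidis, R. Lazarov, V. Thomée: Some error estimates for the lumped mass finite element method for a parabolic problem. Math. Comp. 81 (2012).
5. L. Diening, L. Gehring, J. Storn: Adaptive mesh refinement for arbitrary initial triangulations. arXiv:2306.02674.
6. T. Führer: On a mixed FEM and a FOSLS with $H^{-1}$ loads. arXiv:2210.14063.
7. D. Gallistl: The Adini finite element on locally refined meshes. arXiv:2501.11981.
8. P. Grisvard: Elliptic Problems in Nonsmooth Domains. Pitman (1985).
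9. J. M. Maubach: Local bisection refinement for $n$-simplicial grids generated by reflection. SIAM J. Sci. Comput. 16 (1995).
10. C. Meyer, A. Rösch: Superconvergence properties of optimal control problems. SIAM J. Control Optim. 43 (2004).
11. A. Rösch: Error estimates for linear-quadratic control problems with control constraints. Optim. Methods Softw. 21 (2006).
12. A. Rösch, G. Wachsmuth: Mass lumping for the optimal control of elliptic partial differential equations. SIAM J. Numer. Anal. 55 (2017).
13. X. Song, B. Chen, B. Yu: An efficient duality-based approach for PDE-constrained sparse optimization. arXiv:1708.09094.
14. X. Song, B. Chen, B. Yu: Error estimates for sparse optimal control problems by piecewise linear finite element approximation. J. Comput. Math. 39 (2021).
15. X. Song, B. Yu, Y. Wang, X. Zhang: A FE-inexact heterogeneous ADMM for elliptic optimal control problems with $L^1$-control cost. arXiv:1709.01067.
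16. G. Stadler: Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. Comput. Optim. Appl. 44 (2009).
17. C. T. Traxler: An algorithm for adaptive mesh refinement in $n$ dimensions. Computing 59 (1997).
18. G. Wachsmuth, D. Wachsmuth: Convergence and regularization results for optimal control problems with sparsity functional. ESAIM Control Optim. Calc. Var. 17 (2011).
19. K. Weiss, L. De Floriani: Diamond hierarchies of arbitrary dimension. Comput. Graph. Forum 28 (2009).
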